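# One Local Update Is Optimal for Differentially Private Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many noise-free local updates gradient tracking should perform between communication rounds when its infinite transcript must satisfy pure differential privacy. We consider smooth strongly convex objectives with condition number $\kappa$. On every graph, privacy prevents a per-round convergence factor below $1-1/(2\kappa)$ with no local update, and below $1-(1+1/m)/\kappa$ with $m\ge1$ local updates. For one local update, we prove infinite-horizon privacy whenever the stepsize is below $2(\sqrt2-1)/L$, where $L$ is the smoothness constant. In every dimension $d\ge2$, this threshold and the associated noise-decay condition are sharp as $\kappa\to\infty$. On well-connected graphs, the best private convergence factor is $1-(4(\sqrt2-1)+o(1))/\kappa$, so one local update is strictly better than any other number. Quadratic objectives behave differently: there, $m$ local updates give a factor $1-(m+1-o(1))/\kappa$ while preserving privacy.

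## I. Introduction

Gradient tracking solves smooth strongly convex problems over a network at a linear rate [2], [3]. Its messages are costly and reveal information about the local objectives. Local updates have been used to reduce the cost [6], [7]. To limit the disclosure, Ding et al. [4] added geometrically decaying Laplace noise to both transmitted variables.

Maithripala, Qiu, and Lin [1] recently combined these ideas by inserting one noise-free local update between noisy rounds. They proved infinite-horizon differential privacy (DP) for stepsizes with $\alpha L<(\sqrt{17}-3)/4\approx0.281$. Their convergence theorem also requires $\alpha<2\mu/L^2$, where $\mu$ is the strong-convexity constant, and so gives a factor no better than $1-4/\kappa^2$. In their least-squares experiment, the local update improves performance at a fixed certified privacy budget.

A local update sends no message and injects no noise. It is therefore natural to ask why one should stop at one. We show that privacy supplies a reason. Suppose that two copies of an agent with adjacent objectives receive the same messages. Their latest gradient difference enters their next state difference with weight $-1$ through the communication update, and with weight close to $+1$ through each local update taken in a region of low curvature. One local update cancels this term, and further updates build it up again.

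The closest work on choosing the number of local updates is that of Wang and Wang [8], who do not consider privacy. By solving performance-estimation programs numerically, they found that the gain saturates at one communication-free update. Tian et al. [9] study exact rates without local updates or privacy. Without local updates, $\alpha L<1/2$ is known to suffice for privacy [5, Theorem 2]. The impossibility results in [10], [11] concern broader changes of objective than the affine changes protected in [1], [4], [5].

We obtain the following results.

1. We give a necessary condition for privacy with any number of local updates, valid on every graph (Theorem 1).
2. We prove convergence with one local update for stepsizes up to $5/(6L)$ on well-connected graphs when $\kappa$ is large. For quadratic objectives, every stepsize below $1/L$ works on every graph (Theorems 2 and 3).
3. We find the sharp privacy region for one local update. It extends the range in [1] from $\alpha L<0.281$ to $\alpha L<0.828$ (Theorems 4 and 5).
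4. We conclude that one local update is the unique best choice on well-connected graphs for large $\kappa$, and that no such conclusion holds within the quadratic class (Theorem 6).

The proofs use the common-transcript argument of [1], [4], sector inequalities in the manner of [12], and an accumulated dual variable as in [13]. The use of a squared distance to a polygonal set as a hard objective follows an idea from the study of the heavy-ball method [14].

## II. Problem Formulation and Preliminaries

A network of $n\ge2$ agents seeks to solve
$$
\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).\tag{1}
$$

**Assumption 1.** Each $f_i$ belongs to the class $\mathcal F$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa:=L/\mu\ge2$.

**Assumption 2.** The mixing matrix $W$ is symmetric and doubly stochastic, and $\lambda:=\|W-J\|<1$, where $J=\mathbf 1\mathbf 1^{\rm T}/n$.

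Both assumptions hold throughout. We write $x^\star$ for the solution of (1) and $\mathcal Q\subset\mathcal F$ for the quadratic functions. Unmarked norms are Euclidean. Network matrices act blockwise on stacked vectors, and $\nabla F$ stacks the local gradients. Put $N=I-W$ and $\check v=(I-J)v$. For a stepsize $\alpha>0$, set
$$
t=\alpha L,\qquad \eta=\alpha\mu .
$$

For $f\in\mathcal F$ and any $x,x'$, there is a symmetric *secant matrix* $G$ such that
$$
\alpha[\nabla f(x)-\nabla f(x')]=G(x-x'),\qquad \eta I\preceq G\preceq tI.\tag{2}
$$
For smooth $f$, average the Hessian along the segment. The general case follows by mollification and compactness. Define
$$
s_\tau(h,v)=\langle h,v\rangle-\|h\|^2/\tau .
$$
Then $s_\tau(Gv,v)\ge0$ whenever $\tau\ge t$.

### A. Gradient Tracking with $m$ Local Updates

Fix $m\ge0$ and start from $z_0=c_0=0\in\mathbb R^{nd}$. In round $r=0,1,\dots$, the agents start at $z_r$ and apply the local update
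$$
v\mapsto v-\alpha(\nabla F(v)+c_r)\tag{3}
$$
$m$ times. Call the result $x_r$, and let $y_r=\nabla F(x_r)+c_r$ be the tracker. The agents then broadcast $\tilde x_r=x_r+\xi_r$ and $\tilde y_r=y_r+\nu_r$, and set
$$
z_{r+1}=W\tilde x_r-\alpha y_r,\qquad c_{r+1}=W\tilde y_r-\nabla F(x_r).\tag{4}
$$
All noise coordinates are independent centered Laplace variables. Their scales are $d_xq^r$ for $\xi_r$ and $d_yq^r$ for $\nu_r$, with $d_x,d_y>0$ and $0<q<1$.

The variable $c_r$ is the tracker minus the gradient, which local updates leave unchanged. The case $m=0$ is the method of [4]. The case $m=1$ is Algorithm 1 of [1], where our $q$ is written $q_i^2$. As in those papers, the random limiting point $x^\infty$ is defined by
$$
\sum_i\nabla f_i(x^\infty)=-\sum_{r\ge0}\sum_i\nu_{i,r}.\tag{5}
$$

### B. Differential Privacy and Convergence Speed

**Definition 1.** Instances $\mathcal P,\mathcal P'$ are *adjacent* if they differ only at one agent $i$, where $\nabla f_i'=\nabla f_i+a$ for a constant vector with $\|a\|\le\delta$. Here $\delta>0$ is fixed.

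**Definition 2.** Let $\mathcal M(\mathcal P)=(\tilde x_r,\tilde y_r)_{r\ge0}$. The algorithm is *$\epsilon$-DP on a class* $\mathcal C$ if
$$
\Pr[\mathcal M(\mathcal P)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathcal P')\in\mathcal O]
$$
for all measurable $\mathcal O$ and all adjacent instances with objectives in $\mathcal C$. It is *private on* $\mathcal C$ if this holds for some finite $\epsilon$.

**Definition 3.** The algorithm *has rate $p$ on* $\mathcal C$ if $\mathbb E\|x_r-\mathbf 1\otimes x^\infty\|=O(p^r)$ on each instance with objectives in $\mathcal C$. Let $p_m(\mathcal C)$ be the infimum of the rates below one over all $(\alpha,q,d_x,d_y)$ that are private on $\mathcal C$, or one if there are none. The *private speed* is
$$
\mathsf S_m(\mathcal C)=\kappa\,(1-p_m(\mathcal C)).\tag{6}
$$

### C. Sensitivity and the Exact Privacy Budget

Run two adjacent instances on the same transcript. Only the states of agent $i$ can differ. Let $\Delta$ denote its value under $\mathcal P$ minus its value under $\mathcal P'$, and define
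$$
u_r=\Delta x_r,\qquad h_r=\alpha[\nabla f_i(x_{i,r})-\nabla f_i(x'_{i,r})],\qquad h_{-1}=\alpha a .
$$
Equation (4) and the initialization give $\alpha\Delta c_r=\alpha a-h_{r-1}$. Hence
$$
\alpha\Delta y_r=h_r-h_{r-1},\qquad \Delta z_0=0,\qquad \Delta z_{r+1}=h_{r-1}-h_r.\tag{7}
$$
Each local update in round $r$ changes the state difference by the rule
$$
\Delta v\mapsto(I-G)\Delta v+h_{r-1},\tag{8}
$$
where $G$ is the secant matrix between the two current points. Likewise, $h_r=Gu_r$ for the secant matrix at the end of the round.

**Lemma 1.** For a fixed adjacent pair, the least admissible $\epsilon$ is the supremum over transcripts of
$$
\sum_{r\ge0}q^{-r}\left(\frac{\|u_r\|_1}{d_x}+\frac{\|\Delta y_r\|_1}{d_y}\right).\tag{9}
$$
Moreover, every sequence $(z_{i,r},c_{i,r})_{r\ge1}$ is produced under $\mathcal P$ by some transcript.

*Proof.* The density of a finite transcript is a product of conditional Laplace densities. In the likelihood ratio, the factors of all agents other than $i$ cancel. The triangle inequality bounds the log-ratio by the corresponding partial sum of (9). This proves the upper bound for cylinder events, and the monotone class theorem extends it to all events.

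Agent $i$ depends on the transcript only through $(W\tilde x_r)_i$ and $(W\tilde y_r)_i$. Prescribe these inputs arbitrarily, which by (4) amounts to prescribing $(z_{i,r+1},c_{i,r+1})$. Let the messages of agent $i$ equal its states under $\mathcal P$. Choose the messages of some $j\ne i$ with $W_{ij}>0$ to produce the prescribed inputs.

On this transcript, each finite log-ratio equals the partial sum of (9). The densities are positive and continuous, so $\epsilon$-DP bounds their log-ratio at every point. This proves the lower bound. ∎

In particular, a private parameter choice meets any prescribed $\epsilon>0$ after $d_x$ and $d_y$ are rescaled.

## III. Privacy Vulnerability of Repeated Local Updates

The following theorem limits the progress that a private local phase can make. Along a direction of curvature $\mu$, all its updates together must contract less than a single gradient step of length $1/L$.

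**Theorem 1.** Suppose that $\eta<1$ and that the algorithm is private on $\mathcal F$. If $m=0$, then $t<1/2$. If $m\ge1$, then
$$
(1-\eta)^m>1-1/\kappa.\tag{10}
$$

*Proof.* Take $a=\delta e_1$. All differences below are multiples of $e_1$, and we treat them as scalars. Since $|h_r|\le t|u_r|$, Lemma 1 rules out privacy if $|h_r|$ stays bounded away from zero along one transcript.

For $m=0$, take $f_i(x)=L\|x\|^2/2$. Then $h_0=0$ and $h_{r+1}=t(h_{r-1}-h_r)$. The numbers $\hat h_r=(-1)^{r+1}h_r$ satisfy $\hat h_{r+1}=t(\hat h_r+\hat h_{r-1})$, with $\hat h_1,\hat h_2>0$. If $2t\ge1$, then $\hat h_r\ge\min\{\hat h_1,\hat h_2\}$ for all $r\ge1$.

For $m\ge1$, take
$$
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\max\{\langle e_1,x\rangle,0\}^2 .
$$
Put $P=(1-\eta)^m$ and $S=\sum_{j=0}^{m-1}(1-\eta)^j$. In round zero, one copy of the agent stays at the origin and the other moves along the negative $e_1$-axis. Thus $h_{-1}=\alpha\delta$ and $h_0=\eta S\alpha\delta$ are positive.

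In each later round, Lemma 1 lets us choose the starting point and the first local increment under $\mathcal P$. Let this increment be $Me_1$. While the iterates remain on the negative axis, the increments are $(1-\eta)^jMe_1$ for $j=0,\dots,m-1$. Choose the starting point so that the last step is centered at the origin.

For large $M$, all $m$ local gradients are evaluated far on the negative side, and the endpoint lies far on the positive side. The differences generated by (8) with $G=\eta I$ do not depend on $M$. Hence, for large enough $M$, the second copy lies on the same side at every step. Equations (7) and (8) now give
$$
h_{r+1}=t(S-P)h_r+tPh_{r-1}.\tag{11}
$$
Both coefficients are nonnegative, since $S\ge1\ge P$. Their sum is $tS=\kappa(1-P)$. If (10) fails, this sum is at least one, so $h_r\ge\min\{h_{-1},h_0\}$ for every $r$. ∎

As $\kappa\to\infty$, the threshold in (10) tends to $t=1/m$. This is close to sufficient. For $t\le1$, the first local update of round $r+1$ produces the difference $(I-G)h_{r-1}+Gh_r$, and each further update increases its norm by at most $\|h_r\|$. Therefore
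$$
\|u_{r+1}\|\le\|h_{r-1}\|+(m-1+t)\|h_r\| .
$$
Together with $\|h_{r+1}\|\le t\|u_{r+1}\|$, this gives privacy for some $q<1$ whenever $t(m+t)<1$.

## IV. Convergence Analysis

### A. Error Variables and Perturbation Tails

Write $\mathbf x^\infty=\mathbf 1\otimes x^\infty$ and define
$$
Z_r=z_r-\mathbf x^\infty,\qquad b_r=-\alpha[c_r+\nabla F(\mathbf x^\infty)],\qquad g(v)=\alpha[\nabla F(\mathbf x^\infty+v)-\nabla F(\mathbf x^\infty)].
$$
On the space $\{(Z,b):Jb=0\}$, a noise-free round is the following map $T$. Apply $v\mapsto v-g(v)+b$ to $Z$ a total of $m$ times to obtain $X$, and set
$$
Z^+=WX-g(X)+b,\qquad b^+=Wb+Ng(X).\tag{12}
$$

**Lemma 2.** Suppose that $\|T(v)\|_*\le\theta\|v\|_*$ for all $v$, where the norm and $\theta$ do not depend on $x^\infty$. Then $\mathbb E\|x_r-\mathbf x^\infty\|=O(p^r)$ for every $p>\max\{\theta,q\}$.

*Proof.* The actual errors obey the same formulas, with $W\xi_r$ added to $Z^+$ and $-\alpha W\nu_r$ added to $b^+$. By (4) and (5), $Jb_r=\alpha\sum_{s\ge r}J\nu_s$. Since $g$ is $t$-Lipschitz, the pair $v_r=(Z_r,\check b_r)$ satisfies
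$$
\|v_{r+1}\|_*\le\theta\|v_r\|_*+C\Big(\|\xi_r\|+\sum_{s\ge r}\|\nu_s\|\Big)
$$
with a deterministic $C$. The last term has expectation $O(q^r)$, and $\mathbb E\|v_0\|_*<\infty$ by strong convexity and (5). Taking expectations and iterating gives $\mathbb E\|v_r\|_*=O(p^r)$. Finally, $\|x_r-\mathbf x^\infty\|\le C(\|Z_r\|+\|b_r\|)$. ∎

### B. General Objectives

**Theorem 2.** There are absolute constants $\lambda_0,\eta_0,C>0$ with the following property. If $m=1$, $\lambda\le\lambda_0$, $t\le5/6$, and $\eta\le\eta_0$, then the algorithm has rate $p$ on $\mathcal F$ for every
$$
p>\max\{q,\ 1-2\eta+C\eta^2\}.
$$

*Proof.* Put $k=g(Z)$ and $h=g(X)$, so that $X=Z-k+b$. With $s=s_{5/6}$, define
$$
U=\|JZ\|^2+\|\check Z+0.6b\|^2+2\|b\|^2,
$$
$$
\Phi=2s(h,X)+2s(k,Z)+s(k-h,Z-X).
$$
Let $U^+$ be the value of $U$ after (12). Regard $U-U^+-\Phi$ as a quadratic form in free variables $Z,b,h,k$ with $Jb=0$. It splits into scalar forms in an orthonormal eigenbasis of $W$.

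For the eigenvalue one, we have $b=0$ and $Z^+=Z-k-h$. The form is
$$
2.6h^2-1.4hk+1.6k^2,
$$
which is positive definite in $(h,k)$.

For the eigenvalue zero, we have $Z^+=b-h$ and $b^+=h$. The form is exactly
$$
(Z+0.6b-h-k)^2+(b-0.5h+1.1k)^2+0.19h^2-0.3hk+0.39k^2 .
$$
This is positive definite in all four variables, because $0.3^2<4(0.19)(0.39)$.

On the disagreement subspace, the coefficients depend continuously on the eigenvalue. Hence there are absolute constants $\lambda_0,c_*>0$ such that $\lambda\le\lambda_0$ implies
$$
U-U^+\ge\Phi+c_*R^2,\qquad R^2:=\|\check Z\|^2+\|b\|^2+\|h\|^2+\|k\|^2 .
$$

We now use (2). The last term of $\Phi$ is nonnegative. Also $\langle h-\eta X,X-1.2h\rangle\ge0$, which gives $s(h,X)\ge\eta\langle X,X-1.2h\rangle$. The same bound holds for $(k,Z)$. Both $X$ and $Z$ differ from $JZ$ by $O(R)$, so
$$
\Phi\ge4\eta\|JZ\|^2-C_1\eta(\|JZ\|R+R^2)
$$
with $C_1$ absolute. For small $\eta$, Young's inequality yields
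$$
U-U^+\ge(4\eta-C_2\eta^2)\|JZ\|^2+\tfrac12c_*R^2 .
$$
Since $U-\|JZ\|^2\le3R^2$, we obtain $U^+\le(1-4\eta+C_2\eta^2)U$ for $\eta\le\eta_0$. Apply Lemma 2 with the norm $\sqrt U$. ∎

### C. Quadratic Objectives

For quadratic objectives, $\lambda$ need not be small. The local Hessians may differ and need not commute.

**Theorem 3.** Let $m\ge1$ and $t<1$. If $m\ge2$, assume also that $W\succeq0$. Then the algorithm converges linearly in mean on every instance in $\mathcal Q$. It has rate $p$ on $\mathcal Q$ for every
$$
p>\max\{q,\ 1-(m+1)\eta+C\eta^{3/2}\},
$$
where $C$ depends only on $m$, $t$, and $\lambda$.

*Proof.* Here $g(v)=Gv$ for a fixed symmetric $G$, so $T$ is linear and deterministic. By Lemma 2, it suffices to bound its spectral radius. Define
$$
\beta=\frac2{m+1},\qquad B=\sum_{j=1}^m(I-G)^{-j},\qquad K=\beta G^{-1}(B-mI).
$$
These matrices commute with $G$. Convexity in $j$ gives
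$$
(I-G)^{-j}-I\preceq\tfrac jm\big((I-G)^{-m}-I\big)=\tfrac jmGB .
$$
Summing over $j$ shows that $0\prec K\preceq B$. With $Y=GX-b$, one round satisfies
$$
Z=X+BY,\qquad Z^+=WX-Y,\qquad b^+=b+NY .
$$

We first prove stability. For any $e$ with $Ne=b$, put
$$
\begin{aligned}
V(Z,e)&=\beta\|Z\|^2+2\langle Z,e\rangle+\langle e,(I+B)e\rangle\\
&=\beta\|Z+e/\beta\|^2+\beta^{-1}\langle e,(I+GK)e\rangle\ \ge0.
\end{aligned}
$$
Note that $N(e+Y)=b^+$. Let $D=V(Z,e)-V(Z^+,e+Y)$. On expanding, $e$ appears only in the term $2\langle NX,e\rangle=2\langle X,GX-Y\rangle$, and we find
$$
\begin{aligned}
D={}&\beta\langle X,(I-W^2)X\rangle+2(1-\beta)\langle NX,Y\rangle+2\langle X,GX\rangle\\
&+2\langle X,GKY\rangle+\langle Y,(B-I)(I+GK)Y\rangle .
\end{aligned}\tag{13}
$$
Since $K\preceq B$,
$$
(B-I)(I+GK)-GK^2\succeq B-I-GB\succeq(m-1)I.
$$
For $m\ge2$, the assumption $W\succeq0$ gives $N^2\preceq I-W^2$. Therefore
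$$
(m-1)\|Y\|^2+2(1-\beta)\langle NX,Y\rangle\ge-\tfrac\beta2\|NX\|^2\ge-\tfrac\beta2\langle X,(I-W^2)X\rangle .
$$
For $m=1$, the left side is zero. In both cases, completing the square in (13) with $\hat X=X+KY$ gives
$$
D\ge\langle X,GX\rangle+\langle\hat X,G\hat X\rangle+\tfrac\beta2(1-\lambda^2)\|\check X\|^2.\tag{14}
$$
These relations extend to complex vectors, with $\langle\cdot,\cdot\rangle$ the real part of the Hermitian product.

Let $(Z,b)$ be an eigenvector of $T$ with eigenvalue $\zeta$, and let $V_*=\min_{Ne=b}V(Z,e)$. Then $|\zeta|^2V_*\le V_*-D$. If $D=0$, then (14) forces $X=Y=0$, so the eigenvector would vanish. Thus $D>0$ and $|\zeta|<1$.

It remains to estimate $V_*/D$. By (14), the vectors $\check X$, $GX$, and $GKY$ are $O(\sqrt D)$. The eigenvalue equations read
$$
(\zeta I-W)Y=(\zeta-1)GX,\qquad (1+m\zeta)Y=(W-\zeta I)X-\zeta GKY/\beta .
$$
Projecting by $I-J$ and eliminating $\zeta\check Y$ gives $(I+mW)\check Y=O(\sqrt D)$. Under our assumptions, $I+mW\succeq(1-\lambda)I$. Also $JY=JGX$. Hence $Y$, $b$, $\check Z$, and $JZ-X$ are all $O(\sqrt D)$.

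Choose $e=N^\dagger b-\beta JZ/2$, where $N^\dagger$ is the pseudoinverse. Then $e=-\beta X/2+O(\sqrt D)$, so $\langle e,GKe\rangle=O(D)$. Splitting the remaining terms of $V$ into consensus and disagreement parts gives
$$
V_*\le\frac{\|JZ\|^2}{m+1}+O(D).
$$
By (14), $D\ge\eta(\|X\|^2+\|\hat X\|^2)$. Both $X$ and $\hat X$ equal $JZ+O(\sqrt D)$, and so $2\eta\|JZ\|^2\le(1+O(\sqrt\eta))D$. Consequently,
$$
1-|\zeta|^2\ge D/V_*\ge2(m+1)\eta\,(1-O(\sqrt\eta)),
$$
which proves the bound. ∎

## V. Differential-Privacy Analysis

### A. Infinite-Horizon Privacy with One Local Update

Define
$$
\varrho(t)=\sqrt{\frac{4t}{4-t^2}},\qquad t^\star=2(\sqrt2-1).\tag{15}
$$
The function $\varrho$ increases on $(0,2)$, and $\varrho(t^\star)=1$.

**Theorem 4.** Let $m=1$, $t<t^\star$, and $\varrho:=\varrho(t)<q<1$. For every graph, dimension, and condition number, the algorithm is $\epsilon$-DP on $\mathcal F$ with
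$$
\epsilon=\sqrt d\,\delta\left(\frac{2\alpha}{\varrho\,d_x}+\frac3{d_y}\right)\frac q{q-\varrho}.\tag{16}
$$

*Proof.* Equations (7) and (8) give $u_0=h_{-1}=\alpha a$ and
$$
h_r=G_ru_r,\qquad k_r=G_r'(h_{r-1}-h_r),\qquad u_{r+1}=h_{r-1}-k_r,\tag{17}
$$
for secant matrices $G_r,G_r'$. Put $\gamma=t/2$ and
$$
E(u,b)=\|u-\gamma b\|^2+\varrho^{-2}\|b\|^2 .
$$
For arbitrary vectors $u,b,h,k$,
$$
\begin{aligned}
\varrho^2E(u,b)-E(b-k,h)={}&2s_t(h,u)+2s_t(k,b-h)\\
&+\|\varrho(u-\gamma b)-h/\varrho\|^2+(2/t-1)\|k+\gamma h\|^2 .
\end{aligned}\tag{18}
$$
Indeed, because $\varrho^{-2}=1/t-t/4$, both sides expand to
$$
\varrho^2\|u-\gamma b\|^2+2\langle b,k+\gamma h\rangle-\|k+\gamma h\|^2-\varrho^{-2}\|h\|^2 .
$$

Substitute $(u,b,h,k)=(u_r,h_{r-1},h_r,k_r)$. Every term on the right of (18) is then nonnegative. Thus $E_r=E(u_r,h_{r-1})$ satisfies $E_{r+1}\le\varrho^2E_r$ along every transcript.

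Since $\varrho^2E_0\le2\alpha^2\delta^2$, it follows that
$$
\|h_{r-1}\|\le\sqrt2\,\alpha\delta\varrho^r,\qquad \|u_r\|\le\sqrt{2E_r}\le2\alpha\delta\varrho^{r-1},\qquad \|\Delta y_r\|\le3\delta\varrho^r .
$$
Summing (9), with $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, gives (16). ∎

For example, at $t=1/4$ the lower bound on $q$ required in [1] is about $0.907$, while $\varrho(1/4)\approx0.504$.

### B. Sharpness of the Privacy Region

The one-dimensional construction in Theorem 1 only excludes $t\ge1$ when $m=1$. The sharp obstruction uses two directions of curvature.

**Theorem 5.** Let $m=1$ and $d\ge2$. For every $\tau\in(0,1)$ there is $\kappa_0$ such that the algorithm is not private on $\mathcal F$ whenever
$$
\kappa\ge\kappa_0,\qquad \tau\le t\le1,\qquad q\le\varrho(t)-\tau .
$$

*Proof.* Put $c=\varrho(t)/2\le1/\sqrt3$. Choose unit vectors $n_0,n_1$ with $\langle n_0,n_1\rangle=c$, and let
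$$
\Omega=\{x:\langle n_0,x\rangle\le0,\ \langle n_1,x\rangle\le0\}.
$$
Take $a=\delta n_1$ and
$$
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\Omega)^2+\langle\ell,x\rangle .
$$
Since $\Omega$ is closed and convex, $f_i\in\mathcal F$. For $j\in\{0,1\}$, consider the nonempty open convex cone
$$
\mathcal R_j=\{x:\langle n_j,x\rangle>0,\ \langle n_{1-j}-cn_j,x\rangle<0\}.
$$
There the projection onto $\Omega$ is $x-\langle n_j,x\rangle n_j$. The secant matrix between two points of $\mathcal R_j$ is therefore
$$
H_j=\eta I+(t-\eta)n_jn_j^{\rm T}.
$$

Each cone contains arbitrarily large balls. Choose $\ell$ so that $x_{i,0}=-\alpha\ell$ and $x'_{i,0}=-\alpha\ell-\alpha a$ both lie in $\mathcal R_0$. For $r\ge0$ and $j=r\bmod2$, use Lemma 1 to place $z_{i,r+1}$ deep inside $\mathcal R_j$ and $x_{i,r+1}$ deep inside $\mathcal R_{1-j}$. By (7) and (8), the differences between the two copies are bounded in terms of $h_r$ and $h_{r-1}$, which are already fixed. We can thus keep both copies in the chosen cones. Along this transcript, (17) holds with $G_r=G'_r=H_j$.

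All differences lie in the plane spanned by $n_0,n_1$. Let $\Sigma$ be the reflection of this plane that exchanges the two vectors. Then $(\Sigma^ru_r,\Sigma^rh_{r-1})$ evolves under the fixed four-dimensional map
$$
A(u,b)=\big(\Sigma(b-H_0b+H_0^2u),\ \Sigma H_0u\big).
$$

Consider $A$ at $\eta=0$. Its range lies in the subspace where $b$ is a multiple $\omega n_1$, and it vanishes on $\{(u,0):u\perp n_0\}$. On the resulting two-dimensional quotient, in coordinates $(\langle n_0,u\rangle,\omega)$, it acts by
$$
\begin{bmatrix}t^2c&1-tc^2\\ t&0\end{bmatrix}.
$$
The other two eigenvalues of $A$ are zero. The displayed matrix is nonnegative and irreducible, with characteristic polynomial $\zeta^2-t^2c\zeta-t(1-tc^2)$. At $\zeta=\varrho(t)=2c$, this polynomial equals $\varrho(t)^2(1-t^2/4)-t=0$. Its other root is negative.

Thus $\varrho(t)$ is the Perron root and is a simple eigenvalue of $A$. The initial coordinates $\alpha\delta(c,1)$ are positive, so the initial vector has a nonzero spectral projection for this eigenvalue.

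Simple eigenvalues and their spectral projections vary continuously. By compactness of $[\tau,1]$, there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $t\in[\tau,1]$, the perturbed eigenvalue has modulus above $\varrho(t)-\tau$ and the projection remains nonzero. Hence $q^{-r}(\|u_r\|+\|h_{r-1}\|)$ is bounded away from zero. Since $\|h_{r-1}\|\le\|u_{r-1}\|$ for $r\ge1$, the series (9) diverges. ∎

At the threshold $t=t^\star$ we have $c=1/2$, so the extremal set $\Omega$ is a wedge of angle $120^\circ$.

### C. Privacy for Quadratic Objectives

Both obstructions for $m\ge1$ require the curvature to change within a round.

**Lemma 3.** If $m\ge1$, $t<1$, and $q^2>\sigma:=1-(1-t)^m$, then the algorithm is private on $\mathcal Q$.

*Proof.* Work along an eigenvector of $\alpha\nabla^2f_i$ with eigenvalue $\tau\in(0,t]$, and put $P=(1-\tau)^m$. Equations (7) and (8) give $h_0=(1-P)h_{-1}$ and
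$$
h_{r+1}=(1-P-\tau P)h_r+\tau Ph_{r-1}.
$$
The coefficients are nonnegative, because $1-P\ge\tau$, and their sum is $1-P\le\sigma$. Hence $\|h_r\|\le\alpha\delta\sigma^{r/2}$. Also $\|u_0\|\le m\alpha\delta$ and $\|u_{r+1}\|\le(m+1)\|h_r\|+\|h_{r-1}\|$. The series (9) is therefore uniformly bounded. ∎

## VI. The Optimal Number of Local Updates

### A. Joint Privacy and Convergence Conditions

**Theorem 6.** Fix $W$ and $d\ge2$.

(a) On every graph,
$$
\mathsf S_0(\mathcal F)\le\frac12,\qquad \mathsf S_m(\mathcal F)\le1+\frac1m\quad(m\ge1),\qquad \limsup_{\kappa\to\infty}\mathsf S_1(\mathcal F)\le4(\sqrt2-1).
$$

(b) If $\lambda\le\lambda_0$, and in particular if $W=J$, then
$$
\lim_{\kappa\to\infty}\mathsf S_1(\mathcal F)=4(\sqrt2-1)\approx1.657 .
$$
Consequently, $m=1$ is the unique maximizer of $\mathsf S_m(\mathcal F)$ for all sufficiently large $\kappa$.

(c) If $W\succeq0$, then $\liminf_{\kappa\to\infty}\mathsf S_m(\mathcal Q)\ge m+1$ for every $m\ge1$.

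*Proof.* (a) Consider a private parameter choice with rate $p<1$. Give every agent the objective $\chi\|x-v\|^2/2$, where $v\ne0$ and $\chi\in\{\mu,L\}$. The dynamics are affine and the noise is centered, so the network average $\bar x_r$ satisfies
$$
\mathbb E[\bar x_r-x^\infty]=-(1-\alpha\chi)^{(m+1)r+m}\,v .
$$
Jensen's inequality gives $p\ge|1-\alpha\chi|^{m+1}$. Taking $\chi=L$ shows that $t<2$, and hence $\eta<1$. Taking $\chi=\mu$ gives $p\ge(1-\eta)^{m+1}$.

Theorem 1 now yields $p>1-1/(2\kappa)$ for $m=0$. For $m\ge1$, it yields
$$
p>(1-1/\kappa)^{1+1/m}\ge1-(1+1/m)/\kappa .
$$
For $m=1$, it also gives $t<1$. Fix $t_1\in(t^\star,1)$ and apply Theorem 5 with $\tau=\min\{t_1,\varrho(t_1)-1\}$. For large $\kappa$, no $t\in[t_1,1]$ is private for any $q<1$. Thus $p\ge1-2t_1/\kappa$. Let $t_1\downarrow t^\star$.

(b) Fix $t<t^\star$ and $q\in(\varrho(t),1)$. Theorem 4 gives privacy for every $\kappa$. Since $t^\star<5/6$, Theorem 2 gives the rate $1-2t/\kappa+O(\kappa^{-2})$. Let $\kappa\to\infty$ and then $t\uparrow t^\star$. Uniqueness follows because every other $m$ has speed at most $3/2$.

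(c) Fix $t<1$ and choose $q$ as in Lemma 3, independently of $\kappa$. Theorem 3 gives the rate $1-(m+1)t/\kappa+O(\kappa^{-3/2})$. Let $\kappa\to\infty$ and then $t\uparrow1$. ∎

The uniqueness statement does not use Theorem 5, so it also holds for $d=1$.

### B. Comparison and Interpretation

The table compares the conditions on $\mathcal F$ for $d\ge2$ and large $\kappa$.

| Local updates | Range of $\alpha L$ | Private speed |
|---|---|---|
| $0$ | below $1/2$ (sufficient by [5], necessary by Theorem 1) | at most $0.5$ |
| $1$, conditions of [1] | below $\min\{2/\kappa,\ 0.281\}$ | at most $4/\kappa$ |
| $1$, this paper | below $0.828\ldots$ (sharp) | $1.657\ldots$ if $\lambda\le\lambda_0$ |
| $m\ge2$ | at most $(1+o(1))/m$ | at most $1+1/m$ |

*Accuracy.* Fix $t<t^\star$ and $q\in(\varrho(t),1)$, and split the budget (16) equally between its two terms. Strong convexity and (5) give
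$$
\mathbb E\|x^\infty-x^\star\|^2\le\frac{2d\,d_y^2}{n\mu^2(1-q^2)}=\frac{72q^2}{(q-\varrho)^2(1-q^2)}\cdot\frac{d^2\delta^2}{n\mu^2\epsilon^2}.
$$
In Theorem 6(b), every speed below $4(\sqrt2-1)$ is therefore reached at any prescribed budget, with an error constant independent of $\kappa$.

*Other graphs.* The constant $\lambda_0$ supplied by our proof is small and has not been optimized. Two versions of Theorem 6(b) hold on every graph.

- The agents may average their already perturbed messages $j=O(1/(1-\lambda))$ times per round. This replaces $W$ by $W^j$, and the extra messages are functions of the transcript.
- One may require privacy on $\mathcal F$ and measure convergence on $\mathcal Q$, as the experiment in [1] does. The proof of part (a) tests convergence only on quadratics, and Theorem 3 replaces Theorem 2. One local update is again the unique optimum, with the same constant and no extra averaging.

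*Scope.* The upper bounds on speed concern the scheme (3)–(4), with one constant stepsize and pure DP. They do not apply to other mechanisms, such as perturbing the objectives before optimization [10]. They use transcripts that may be very unlikely, so approximate DP could permit more local updates.

## VII. Conclusions

Noise-free local updates change the sensitivity of later messages, and privacy therefore limits how many are useful. With one local update, the sharp stepsize threshold for large condition numbers and $d\ge2$ is $2(\sqrt2-1)/L$. On well-connected graphs, the resulting speed is more than three times the best possible without local updates and exceeds that of every larger number. Within the quadratic class no such ceiling exists, so least-squares instances alone cannot reveal it. Whether the optimal speed is attained for nonquadratic objectives on every graph, without extra averaging, remains open.
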